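# The exponents for which a shifted multiplier method solves the dual problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shifted multiplier methods of Castillo, Matioli and Quintana depend on a penalty function $\theta$ and on two real exponents $p,q$. We determine the pairs $(p,q)$ for which the dual values converge to the optimal value for every $C^2$ penalty of their class with $\theta''>0$. The convex program is assumed to have a Slater point and a nonempty compact solution set, and the penalty parameters are bounded and bounded away from zero. These pairs form a wedge and three rays. For every other pair there are a smooth penalty and a Lipschitz convex program with linear constraints on which the multipliers converge to a nonoptimal point. We also decide the question separately for each penalty of power type. Dual convergence can fail for the exponential penalty exactly when $0<p<1$, and for the inverse barrier exactly when $0<p-q/2<1/2$. It never fails for the logarithmic barrier.

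**Key words:** Multiplier methods, shifted penalties, proximal point methods, jamming.

## 1 Introduction

Let $f,g_1,\dots,g_m:\mathbb R^n\to\mathbb R$ be convex. We study the problem

$$(P)\qquad f^*=\inf\{f(x): g_i(x)\le 0,\ i=1,\dots,m\}$$

and its dual

$$(D)\qquad \sup\{d(\mu):\mu\ge0\},\qquad d(\mu)=\inf_x \ell(x,\mu),\qquad \ell(x,\mu)=f(x)+\langle\mu,g(x)\rangle .$$

Two assumptions are in force throughout.

- (A1) The solution set of (P) is nonempty and compact.
- (A2) Some point $\hat x$ satisfies $g_i(\hat x)<0$ for all $i$.

They imply that (D) attains the value $f^*$ and that the sets $\{\mu\ge0:d(\mu)\ge t\}$ are compact.

Castillo, Matioli and Quintana [5], building on [4], associate a multiplier method with each penalty $\theta$ in a class $\mathcal F$ and each pair $(p,q)\in\mathbb R^2$. The exponent $p$ scales the penalty, and $q$ determines the point to which it is shifted. They state a convergence theorem for all $\theta\in\mathcal F$ when $p+q\ge2$.

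We ask which pairs really solve (D) regardless of the penalty. With $\mathcal F$ and the algorithm as in Section 2, Theorem 4.1 gives the answer

$$\mathcal R=\{q\le0,\ p+q\ge2\}\ \cup\ \{q=0,\ p\le0\}\ \cup\ \{q=1,\ p\le0\}\ \cup\ \{q=1,\ p\ge1\}. \tag{1}$$

Thus no positive shift exponent other than $q=1$ is safe for any $p$, and the theorem in [5] needs correction. Moreover, convergence is not monotone in $p$. On the lines $q=0$ and $q=1$ it is lost as $p$ decreases, and it returns at $p=0$. Theorem 4.2 shows the same phenomenon for the fixed exponential and inverse barrier penalties.

The closest earlier results concern three points of the plane.

- The pair $(1,0)$ gives the $\varphi$-divergence methods, analyzed in [8, 12, 17] for particular kernels or under additional conditions on the kernel.
- The pair $(2,0)$ gives the second order homogeneous methods of [1, 2].
- The pair $(1,1)$ gives the Bregman methods [6, 9]. Recent advances [7, 10] also work with a fixed Bregman kernel.

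Silva, Eckstein and Humes [14] allow a different proximal weight in each coordinate, with a lower bound tied to the curvature of the distance. Their conditions are sufficient ones. To our knowledge, neither the classification (1) nor the exact failure intervals of Theorem 4.2 have appeared before.

Our positive results concern dual values and limit points. We do not claim convergence of the whole multiplier sequence or of the primal sequence. The objectives in our counterexamples are not required to be smooth.

## 2 Primal method

Let $\mathcal F$ consist of the $C^2$ functions $\theta:(-\infty,b)\to\mathbb R$, with $0<b\le\infty$, such that

$$\theta''>0,\qquad \theta'(-\infty)=0,\qquad \theta'(b^-)=\infty,\qquad \inf_{[0,b)}\theta''>0 .$$

We set $\theta=+\infty$ on $[b,\infty)$. This is the class of [5], except that we ask explicitly for $\theta''$ to be continuous and positive. The function $\psi=(\theta')^{-1}$ satisfies

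$$\psi\in C^1(0,\infty),\qquad \psi'>0,\qquad \psi(0^+)=-\infty,\qquad \sup_{[1,\infty)}\psi'<\infty. \tag{2}$$

Conversely, any $\psi$ satisfying (2) comes from some $\theta\in\mathcal F$ once a constant is added to make $\psi(1)=0$. Additive constants in $\psi$ do not affect the method.

For $c,r,u>0$, the shifted penalty is

$$P(y,u,r)=\frac{r\,u^{p-q}}{c}\left[\theta\Big(\frac{y}{r\,u^{p-1}}+\psi(cu^q)\Big)-\theta\big(\psi(cu^q)\big)\right].$$

**Algorithm 1** ([5]). Fix $c>0$, $0<\underline r<\bar r$ and $\mu^0\in\mathbb R^m_{++}$. For $k=0,1,\dots$, choose $r_k\in(\underline r,\bar r)$ and compute

$$x^{k+1}\in\operatorname*{argmin}_x\Big\{f(x)+\sum_i P(g_i(x),\mu_i^k,r_k)\Big\},\qquad \mu_i^{k+1}=\frac{\partial P}{\partial y}\big(g_i(x^{k+1}),\mu_i^k,r_k\big).$$

A *run* is an infinite sequence produced by the algorithm. We call it *dual convergent* if $d(\mu^k)\to f^*$. The multiplier update is equivalent to

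$$g_i(x^{k+1})=r_k\,G(\mu_i^k,\mu_i^{k+1}),\qquad G(u,v)=u^{p-1}\big[\psi(cu^{q-1}v)-\psi(cu^q)\big]. \tag{3}$$

The function $G(u,\cdot)$ is strictly increasing and vanishes at $u$.

### 2.1 Examples

**Example 2.1.** For $q=0$ and any $\theta$, the function $G$ has the homogeneous form

$$G(u,v)=u^{\alpha-1}\chi(v/u),\qquad \chi\in C^1,\quad \chi'>0,\quad \chi(1)=0, \tag{4}$$

with $\alpha=p$ and $\chi(t)=\psi(ct)-\psi(c)$.

**Example 2.2.** For $\beta\in\mathbb R$, put $\psi_\beta(t)=\int_1^t s^{\beta-2}ds$. We say that $\theta\in\mathcal F$ has *power type* $\beta\le1$ if $\psi$ is a positive multiple of $\psi_\beta$ plus a constant. Then (4) holds with $\chi$ a positive multiple of $\psi_\beta$ and

$$\alpha=p-q(1-\beta). \tag{5}$$

The three examples of [5] are the logarithmic barrier ($\beta=0$), the inverse barrier ($\beta=1/2$) and the exponential ($\beta=1$).

## 3 Dual method

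We first recall the proximal interpretation of the algorithm, as in [5].

**Proposition 3.1.** *One iteration leads from $\mu^k$ to $(x^{k+1},\mu^{k+1})$ if and only if $\mu^{k+1}>0$, (3) holds, and $x^{k+1}$ minimizes $\ell(\cdot,\mu^{k+1})$. The vector $g(x^{k+1})$ is determined by $\mu^k$ and $r_k$.*

**Proof.** Under (3), the chain rule shows that the augmented Lagrangian and $\ell(\cdot,\mu^{k+1})$ have the same directional derivatives at $x^{k+1}$. Both functions are convex, which gives the equivalence. Since $P$ is increasing and strictly convex in $y$, two minimizers with different constraint values would have a strictly better midpoint. $\square$

For a given run, write

$$a_i^k=G(\mu_i^k,\mu_i^{k+1}),\qquad e_i^k=a_i^k(\mu_i^{k+1}-\mu_i^k)\ge0 .$$

Since $d(v)\le\ell(x^{k+1},v)$, Proposition 3.1 gives

$$d(v)\le d(\mu^{k+1})+r_k\langle a^k,v-\mu^{k+1}\rangle\qquad(v\ge0). \tag{6}$$

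Taking $v=\mu^k$ shows that $d(\mu^{k+1})-d(\mu^k)\ge\underline r\sum_i e_i^k$ for $k\ge1$. Hence the dual values are nondecreasing, and for some $R$

$$\mu^k\in(0,R]^m\ \text{ for all }k,\qquad \sum_{k,i}e_i^k<\infty. \tag{7}$$

The function $d$ is upper semicontinuous, so every limit point of the multipliers of a dual convergent run solves (D).

**Lemma 3.1.** *Fix $i$ and $\eta>0$. Then $\mu_i^{k+1}/\mu_i^k\to1$ along the indices with $\mu_i^k\ge\eta$, and $a_i^k\to0$ along those with $\max(\mu_i^k,\mu_i^{k+1})\ge\eta$.*

**Proof.** Let $0<\delta<\eta$. By monotonicity and compactness, $|G(u,v)|$ is bounded away from zero when $\eta\le u\le R$ and $|v-u|\ge\delta$. Since $e_i^k\to0$, it follows that $\mu_i^{k+1}-\mu_i^k\to0$ along the indices with $\mu_i^k\ge\eta$. There the ratio tends to one, and $a_i^k\to0$ by uniform continuity.

The same holds with $\eta/2$ in place of $\eta$. In the remaining case, $\mu_i^k<\eta/2$ and $\mu_i^{k+1}\ge\eta$, we have $|a_i^k|\le2e_i^k/\eta$. $\square$

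## 4 Convergence results

### 4.1 Sufficient conditions

The next proposition underlies all the positive results. Its term $\|a^k\|_1$ absorbs small relative errors even when the constraint values are unbounded. The sign pattern argument in its proof is the one behind the boundedness of scaled projections [15, 16].

**Proposition 4.1.** *If a run is not dual convergent, there are $z\in(0,1]^m$, $\epsilon>0$ and $k_0$ such that*

$$\langle a^k,z\rangle\ge\epsilon\,(1+\|a^k\|_1)\qquad(k\ge k_0). \tag{8}$$

**Proof.** Let $d_\infty=\lim d(\mu^k)<f^*$ and $K=\{v\ge0:d(v)>-\infty\}$. Let $E$ be the subspace parallel to the affine hull of $K$, and let $\Pi$ be the orthogonal projection onto $E$.

By concavity, some $z$ in the relative interior of $K$ has $d(z)>d_\infty$. It is strictly positive, because $K$ contains $\mu^1>0$. By relative continuity there is $\delta>0$ such that $d(z+w)\ge d_\infty+\delta$ for all $w\in E$ with $\|w\|\le\delta$. Insert $v=z+w$ in (6) and minimize over $w$:

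$$\langle a^k,z-\mu^{k+1}\rangle\ge\delta/\bar r+\delta\|\Pi a^k\| .$$

For each of the finitely many sign patterns that occur in $E$, fix a vector $w\in E$ with that pattern. For $k\ge1$, the vector $a^k$ has the sign pattern of $\mu^{k+1}-\mu^k\in E$. If $a^k\neq 0$, the corresponding $w$ satisfies

$$\min_{w_i\ne0}|w_i|\;\|a^k\|_1\le\langle a^k,w\rangle\le\|w\|\,\|\Pi a^k\| .$$

Therefore $\langle a^k,z-\mu^{k+1}\rangle\ge2\epsilon(1+\|a^k\|_1)$ for some $\epsilon>0$ and all $k\ge1$. Lemma 3.1 with $\eta=\epsilon$ gives $|\langle a^k,\mu^{k+1}\rangle|\le\epsilon\|a^k\|_1+o(1)$. This proves (8), after dividing $z$ and $\epsilon$ by $\max_i z_i$. $\square$

**Lemma 4.1.** *A run is dual convergent if there is a nondecreasing function $h$ on $(0,R]$ such that*

$$a_i^k\le h(\mu_i^{k+1})-h(\mu_i^k)+o(1)\,|a_i^k|\qquad(i=1,\dots,m).$$

**Proof.** Otherwise, by (8), the sum $\sum_i z_ih(\mu_i^k)$ increases by at least $\epsilon$ at every late iteration. But it is at most $h(R)\sum_i z_i$. $\square$

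Case 1 below uses the estimate of [2, 5]. Cases 2 and 4 compare the step with a Bregman step, a classical device in this subject.

**Proposition 4.2.** *A run is dual convergent in each of the following cases.*

1. *$q\le0$ and $p+q\ge2$.*
2. *$q=1$ and $p\ge1$.*
3. *$G$ has the form (4), and either $\alpha\le0$ or $\mu_i^{k+1}/\mu_i^k\to1$ for all $i$.*
4. *$\theta$ has power type $\beta$, and $\alpha\ge\beta$ in (5).*

**Proof.** 1) Let $M$ bound $\psi'$ on $[cR^q,\infty)$. For $u<v\le R$,

$$G(u,v)\le cMu^{p+q-2}(v-u)\le cMR^{p+q-2}(v-u).$$

Thus $\max(a_i^k,0)^2\le cMR^{p+q-2}e_i^k\to0$, which excludes (8).

2) Let $h(u)=\int_1^u s^{p-1}c\,\psi'(cs)\,ds$. Since $s^{p-1}$ is nondecreasing, $G(u,v)\le h(v)-h(u)$ for all $u,v$. Apply Lemma 4.1.

3) Put $t=\mu_i^{k+1}/\mu_i^k$. If $\alpha\le0$, then $e_i^k\ge R^\alpha(t-1)\chi(t)$, so $t\to1$ in either case. With $h=\chi'(1)\psi_\alpha$ we get

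$$h(\mu_i^{k+1})-h(\mu_i^k)=\chi'(1)(\mu_i^k)^{\alpha-1}\psi_\alpha(t)=(1+o(1))\,a_i^k,$$

and Lemma 4.1 applies.

4) We have $\psi_\beta\le\psi_\alpha$ on $(0,\infty)$. If $\chi=A\psi_\beta$, then $G(u,v)\le A\psi_\alpha(v)-A\psi_\alpha(u)$, and Lemma 4.1 applies again. $\square$

On the remaining ray, the ratios of consecutive multipliers are not controlled by (7). We use a family of truncated potentials and integrate over the truncation level.

**Proposition 4.3.** *If $q=1$ and $p\le0$, every run is dual convergent.*

**Proof.** Suppose that (8) holds. Let $\nu$ be the measure $c\,\psi'(c\tau)\,d\tau$ on $(0,R]$. By (2), it has infinite mass near zero. If $I_i^k$ is the interval between $\mu_i^k$ and $\mu_i^{k+1}$, then $|a_i^k|=(\mu_i^k)^{p-1}\nu(I_i^k)$.

Choose $\delta\in(0,1)$ such that $|t^{p-1}-1|\le\epsilon$ whenever $|t-1|\le\delta$. Call the pair $(i,k)$ *long* if $|\mu_i^{k+1}/\mu_i^k-1|>\delta$, and *short* otherwise. A long pair has $e_i^k\ge\delta R^p\nu(I_i^k)$, so

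$$\Sigma:=\sum_{(i,k)\text{ long}}\nu(I_i^k)<\infty .$$

Set $W(s)=\int_s^R\tau^{p-1}d\nu(\tau)$, and fix $0<s<s_0:=\min_i\mu_i^{k_0}$. There is a first index $k(s)>k_0$ at which some multiplier is below $s$. Indeed, otherwise Lemma 3.1 would give $a^k\to0$, contrary to (8).

Let $k_0\le k<k(s)$, and write $u=\mu_i^k\ge s$ and $v=\mu_i^{k+1}$. For a short pair,

$$W(\max(v,s))-W(u)\le W(v)-W(u)\le-a_i^k+\epsilon|a_i^k| .$$

For a long pair,

$$W(\max(v,s))-W(u)\le-a_i^k+b_i^k(s),$$

where

$$b_i^k(s)=|a_i^k|\,\mathbf 1_{\{s\le\mu_i^k\}}+\int_{I_i^k}\mathbf 1_{\{s\le\tau\}}\,\tau^{p-1}d\nu(\tau).$$

Multiply by $z_i$, sum over $i$ and $k_0\le k<k(s)$, and use (8). Since $W\ge0$ and some multiplier is below $s$ at time $k(s)$,

$$(\min_i z_i)\,W(s)\le mW(s_0)+\sum_{(i,k)\text{ long}}b_i^k(s).$$

Now integrate over $(0,s_0)$ with respect to $d(s^{1-p})$. By Tonelli's theorem, the integral of $W$ is at least $\nu((0,s_0))=\infty$, while that of $b_i^k$ is at most $2\nu(I_i^k)$. The right side therefore has integral at most $mW(s_0)s_0^{1-p}+2\Sigma<\infty$, a contradiction. $\square$

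### 4.2 Counterexamples

We say that the method *jams* if there are a Lipschitz convex function $f$ on some $\mathbb R^m$ and a starting multiplier with the following properties:

- the problem $\min\{f(x):x\le0\}$ satisfies (A1) and (A2);
- with constant $r_k=r$, the algorithm has a unique run;
- this run satisfies $\mu^k\to\bar\mu$ and $d(\bar\mu)\le\lim d(\mu^k)<f^*$.

In this subsection $c=r=1$. We prescribe the iterates first and obtain the objective by convex interpolation, in the spirit of [3] and [13, Section 24]. Nonoptimal limits are also known for long step affine scaling [11].

The first $N$ multipliers in the next lemma tend to zero although the sum of their constraint values stays positive. The last multiplier supplies the convexity needed to interpolate them.

**Lemma 4.2.** *Let $u^k\in\mathbb R^N_{++}$ tend to zero, and let $v_k>0$ be strictly decreasing. Put*

$$y_i^k=G(u_i^{k-1},u_i^k),\qquad \sigma_k=-G(v_{k-1},v_k),\qquad \kappa_k=\tfrac12(\sigma_k-\sigma_{k+1})(v_k-v_{k+1}).$$

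*Suppose that $\langle y^k,u^k\rangle\to0$ and that, for all large $j$ and $k$,*

$$\sum_i y_i^k\ge1,\qquad \sigma_{k+1}\le\sigma_k,\qquad \langle y^j-y^k,u^j\rangle\le\sum_{\min(j,k)\le l<\max(j,k)}\kappa_l. \tag{9}$$

*Then the method jams on a problem with $N+1$ constraints.*

**Proof.** Define $\mu^k=(u^k,v_k)$, $x^k=(y^k,-\sigma_k)$, and

$$\Phi_k=\sum_{l\ge k}\tfrac12(\sigma_l+\sigma_{l+1})(v_l-v_{l+1}),\qquad d_k=\langle y^k,u^k\rangle-\Phi_k .$$

Both $\Phi_k$ and $d_k$ tend to zero. For large $j,k$, the monotonicity of $\sigma_l$ shows, term by term, that $\Phi_j-\Phi_k-\sigma_k(v_j-v_k)$ is at least the last sum in (9). Hence

$$d_j\le d_k+\langle x^k,\mu^j-\mu^k\rangle. \tag{10}$$

Let $\bar v=\lim v_k$ and $z=(1,\dots,1,\bar v+\delta)$. For small $\delta>0$ and all large $k$,

$$d_k+\langle x^k,z-\mu^k\rangle\ge1-\Phi_k-\delta\sigma_k\ge\tfrac12. \tag{11}$$

Discard finitely many indices so that (10) and (11) always hold, and set

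$$f(x)=\max\Big\{\tfrac12-\langle z,x\rangle,\ \sup_j\big(d_j-\langle\mu^j,x\rangle\big)\Big\},\qquad g(x)=x .$$

The function $f$ is finite, convex and Lipschitz, and (A2) is clear. For $x\le0$ we have $f(x)\ge\frac12+\sum_i z_i|x_i|$. So (A1) holds and $f^*\ge\frac12$.

By definition $\ell(\cdot,\mu^k)\ge d_k$, and by (10) and (11) equality holds at $x^k$. Proposition 3.1 shows that $(x^k,\mu^k)$ is the unique run, with $d(\mu^k)=d_k\to0$. Finally, $\mu^k\to\bar\mu=(0,\bar v)$ and

$$d(\bar\mu)\le\ell(x^k,\bar\mu)=-\Phi_k+\sigma_k(v_k-\bar v)\to0. \qquad\square$$

**Lemma 4.3.** *The method jams in each of the following situations, where $0<\rho<1$.*

1. *There is a positive sequence $u^k\to0$ in $\mathbb R^N$ such that $\langle y^k,u^k\rangle\to0$ and, for all large $j,k$, $\sum_i y_i^k\ge1$ and $\langle y^j-y^k,u^j\rangle\le C\rho^{\min(j,k)}$.*
2. *There is a positive scalar sequence $w_k=O(\rho^k)$ such that the numbers $G(w_{k-1},w_k)$ are bounded and, eventually, any $N$ consecutive ones have sum at least one.*

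**Proof.** 1) Choose $\lambda\in(\sqrt\rho,1)$ and $v_k=1+\lambda^k$. Then $\sigma_k\sim\psi'(1)(1-\lambda)\lambda^{k-1}$. So $\sigma_k$ eventually decreases, and $\kappa_k$ is asymptotic to a positive multiple of $\lambda^{2k}$. Thus (9) holds.

2) Apply part 1 to $u^k=(w_{k+1},\dots,w_{k+N})$. $\square$

**Proposition 4.4.** *If $\theta$ has power type $\beta$ and $0<\alpha<\beta$, the method jams. For $\beta=1$, three constraints suffice.*

**Proof.** Choose $\tau\in(1-\alpha,1)$, and then $\lambda>1$ so close to one that

$$\lambda\tau<1,\qquad \Gamma:=(\beta-\alpha)(1-\tau)-(1-\beta)(\lambda-1)>0 .$$

Choose $N\ge2$ with $(1-\tau)\lambda^{-N}<\Gamma$. Define

$$u_i^k=\begin{cases}\exp(-\lambda^k)&\text{if } i\equiv k \pmod N,\\ \exp(-\tau\lambda^k)&\text{otherwise.}\end{cases}$$

Consider the step from $k$ to $k+1$. Write $T=\lambda^k$, and let $i\equiv k\pmod N$. Coordinate $i$ is multiplied by $e^{(1-\lambda\tau)T}$. Every other coordinate is multiplied by a factor in $[e^{-(\lambda-\tau)T},1)$. We have

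$$\psi_\beta(2)\le\psi_\beta(t)\le\log t\quad(t\ge2),\qquad |\psi_\beta(t)|\le t^{\beta-1}\log(1/t)\quad(t<1).$$

Therefore

$$y_i^{k+1}=e^{(1-\alpha)T+o(T)},\qquad |y_l^{k+1}|\le e^{(1-\alpha-\Gamma)T+o(T)}\quad(l\ne i). \tag{12}$$

In particular, $\sum_l y_l^{k+1}\ge1$ for large $k$.

If $j\ge k$, then $\|u^j\|_\infty\le e^{-\tau T}$. Since $\tau>1-\alpha$, this gives $|\langle y^{k+1},u^j\rangle|\le2^{-k}$ for large $k$.

If $j<k$, then either $u_i^j=\|u^j\|_\infty$, or $j\equiv k\pmod N$ and so $j\le k-N$. In both cases

$$u_i^j\ge e^{-(1-\tau)\lambda^{-N}T}\|u^j\|_\infty .$$

By (12) and the choice of $N$, we get $\langle y^{k+1},u^j\rangle\ge0$ for large $k$, uniformly in $j<k$. So Lemma 4.3(1) applies with $\rho=1/2$.

For $\beta=1$, choose instead $(1-\alpha)^{-1/2}<\lambda<(1-\alpha)^{-1}$ and $\tau\in(1-\alpha,1/\lambda)$. Then $N=2$ meets all the requirements. $\square$

**Proposition 4.5.** *If $q\le0$ and $1\le p+q<2$, the method jams for $\psi(s)=s+\log s$.*

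**Proof.** Let $\gamma=2-p-q\in(0,1]$. Then

$$G(u,tu)=u^{1-\gamma}(t-1)+u^{p-1}\log t .$$

Take $w_{2n}=2^{-n}$ and $w_{2n+1}=6w_{2n}^\gamma$. If $p>1$, the logarithmic term tends to zero along this sequence. Otherwise $p=1$, $q=0$ and $\gamma=1$, and that term alternates between $\log6$ and $-\log12$.

For large $n$, the values $G(w_{2n},w_{2n+1})$ are therefore bounded and at least $5$, while $-4\le G(w_{2n+1},w_{2n+2})<0$. Apply Lemma 4.3(2) with $N=2$. $\square$

For the remaining pairs we design the penalty as well. Call $\xi=-\log u$ the *depth* of a multiplier $u$. For $q\ne0$, the *probe* of a step from depth $\xi$ to depth $\xi'$ is the interval $J$ with endpoints

$$\xi\qquad\text{and}\qquad \xi+(\xi'-\xi)/q .$$

The probe coincides with the interval travelled only when $q=1$. The last two constructions exploit this mismatch.

**Lemma 4.4.** *Let $q\ne0$, and let $\omega$ be smooth and positive on $\mathbb R$, with $\omega=1$ on $(-\infty,0]$. Assume that $\int_0^\infty\omega=\infty$ if $q>0$, and that $\omega(\xi)=O(e^{|q|\xi})$ as $\xi\to\infty$ if $q<0$. Then some smooth $\theta\in\mathcal F$ satisfies*

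$$G(e^{-\xi},e^{-\xi'})=\operatorname{sign}(\xi-\xi')\,e^{(1-p)\xi}\int_J\omega. \tag{13}$$

**Proof.** Define $\psi'(s)=\omega(-q^{-1}\log s)/(|q|s)$. The hypotheses give (2). The substitution $s=e^{-q\zeta}$ in (3) gives (13). $\square$

Fix a smooth positive *background* $\omega_0$, equal to $1$ for $\xi\le0$ and to $e^{-\xi^2}$ for $\xi\ge1$. Its contribution to (13) tends to zero as $\xi\to\infty$, uniformly over probes of bounded length. A *bump* on an interval is a translated and rescaled copy of one fixed smooth nonnegative function supported in $[0,1]$.

**Proposition 4.6.** *If $q>1$, or if $q<0$ and $p+q<1$, the method jams for some smooth $\theta\in\mathcal F$.*

**Proof.** We construct depths with $\xi_{k+N}=\xi_k+\Lambda$. In each period, only the first step increases the multiplier. Its probe will contain an open interval $A$ whose translates by $\Lambda\mathbb Z$ avoid the probes of all decreasing steps.

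*Case $q>1$.* Choose $\Lambda>q/(q-1)$ and the period $0\to-1\to0\to\Lambda$. The probes are

$$[-1/q,0],\qquad[-1,-1+1/q],\qquad[0,\Lambda/q].$$

Take $A=(\max\{-1/q,-1+1/q\},0)$. The translates of $B=(\Lambda/q,\Lambda-1)$ meet no probe at all.

*Case $q<0$.* Put $Q=-q$ and $\lambda=1+Q/2$. Use the period

$$-1\to-1-2Q\to1\to\lambda\to\cdots\to\lambda^l=\Lambda-1 .$$

The first probe is $[-1,1]$. The second lies in $[1-\Lambda,-1]$ if $l$ is large. The others have the form $[\lambda^j/2,\lambda^j]$ and lie in $[1/2,\Lambda-1]$. Take $A=(-1/2,1/2)$.

In both cases, for each $n\ge1$, add to $\omega_0$ a bump on $A+n\Lambda$ of mass $2e^{(p-1)\xi_{nN}}$. If $q>1$, also add a bump of mass one on $B+n\Lambda$. Lemma 4.4 applies: for $q>1$ the total mass is infinite, and for $q<0$ we have $p-1<|q|$.

Let $w_k=e^{-\xi_k}$. By (13), $G(w_{k-1},w_k)=2+o(1)$ at the first step of each period, and it is $o(1)$ at the other steps. Apply Lemma 4.3(2). $\square$

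When $0<q<1$, every step probes the whole interval that it travels, so no mass can be skipped. On the other hand, a multiplier can probe the same bump many times without crossing it.

**Proposition 4.7.** *If $0<q<1$, then for every $p$ the method jams for some smooth $\theta\in\mathcal F$.*

**Proof.** Put

$$\delta=\frac1{1+|p-1|},\qquad \xi_j=\delta\log j,\qquad \varepsilon_j=(1-q)^{2^j}.$$

For all sufficiently large $j$, add to $\omega_0$ a bump of mass $e^{(p-1)\xi_j}$ on the *spike* $S_j=[\xi_j,\xi_j+\varepsilon_j]$. The spikes are disjoint, with gaps asymptotic to $\delta/j$. Their masses are at least $1/j$, so Lemma 4.4 applies.

Since $\omega$ has infinite mass in both directions, any prescribed value of $G$ determines a unique step from a given depth. That step travels the fraction $q$ of its probe. As the starting depth tends to infinity, each of any fixed number of nearest spikes contributes $1+o(1)$ to $|G|$ when it is fully probed. All the estimates below are for sufficiently large depths.

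*Step 1: slow steps.* Call a step *slow* if $\frac14\le|G|\le\frac12$. Its probe must meet a spike, and it cannot contain a whole spike. This has two consequences.

- (S1) For any spike lying entirely ahead, the distance to its far end is multiplied by at least $1-q$.
- (S2) A slow step starting outside the spikes travels at least the fraction $q$ of the distance to the next spike.

Since $j^{-2}(1-q)^{2^{j-1}}>\varepsilon_j$ for large $j$, property (S1) also gives:

- (S3) A coordinate at distance at least $j^{-2}$ from $S_j$ does not reach $S_j$ in $2^{j-1}$ slow steps towards it.

*Step 2: fast steps.* Call a step *fast* if $G=-Y$, where $Y=1/q+4$. Call $\iota=e^{\xi/\delta}$ the *index* of the depth $\xi$, so that $S_j$ begins at index $j$.

The interval $[\xi,\xi+\delta/(q\iota)]$ has length $1/q+o(1)$ when measured by the index. It meets at most $1/q+3$ spikes and therefore contributes less than $Y$ to $|G|$. The probe of a fast step is thus longer than this interval. Hence the step increases the depth by at least $\delta/\iota$, and the index by at least one.

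*Step 3: the sequence $v_k$.* Fix a large $n_0$, and start midway between $S_{n_0-1}$ and $S_{n_0}$. In *stage* $n\ge n_0$, take steps with $G=-(\frac14+\frac1n)$ until the depth first lies beyond $S_n$. Let the iterates produced in stage $n$ be those with $k_n<k\le k_{n+1}$.

By (S1), applied to the last step of the preceding stage, stage $n$ begins between $S_{n-1}$ and $S_n$, at distance at least $c_1/n$ from $S_n$. Here and below, $c_1,c_2,c_3$ are positive constants independent of $n$. By (S3), the stage has at least $2^{n-1}$ steps.

By (S2), the depth is at least $\xi_n-\varepsilon_n$ after at most $2^n$ steps. Near $S_n$, the density in (13), including its prefactor, is $O(1/\varepsilon_n)$. So each further step has length at least $c_2\varepsilon_n$, and a bounded number of them ends the stage. Thus stage $n$ has between $2^{n-1}$ and $2^{n+1}$ steps.

The sequence $\sigma_k$ is nonincreasing, and $\sigma_{k_n}-\sigma_{k_n+1}\ge n^{-2}$ for $n>n_0$. Also $v_{k_n}\ge n^{-\delta}$, and by (S2) the first step of stage $n$ increases the depth by at least $qc_1/n$. Consequently

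$$\kappa_{k_n}\ge c_3\,n^{-3-\delta}. \tag{14}$$

*Step 4: the sequence $u^k$.* Fix an integer $N\ge2Y+3$, independently of $n_0$. Start all $N$ coordinates at index $2^{n_0}$. Throughout stage $n$, coordinate $i\equiv n\pmod N$ takes fast steps, and all the others take steps with $G=\frac12$. Then $y^k$ is bounded and constant within each stage, and

$$\sum_i y_i^k=\tfrac12(N-1)-Y\ge1 .$$

A coordinate that is fast in stage $n$ ends that stage with index at least $2^{n-1}$. During the next $N-1$ stages it takes fewer than $2^{n+N+1}$ slow steps towards smaller depths. Apply (S3) with $j=2^{n-2}$. Since $2^{j-1}>2^{n+N+1}$, the index remains above $2^{n-2}$ until the coordinate is fast again. The same argument, with $n=n_0-1$, covers the stages before its first fast stage.

By induction, the depths remain large enough for all the preceding estimates, and every index in stage $n$ is at least $2^{n-N-2}$. That is,

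$$\|u^j\|_\infty\le C\,2^{-\delta n}\qquad(k_n<j\le k_{n+1}). \tag{15}$$

In particular, $u^k\to0$ and $\langle y^k,u^k\rangle\to0$.

*Step 5: interpolation.* It remains to check the last inequality in (9). Let $j$ belong to stage $n$. If $k$ belongs to the same stage, the left side is zero. Otherwise the sum on the right contains $\kappa_{k_n}$ or $\kappa_{k_{n+1}}$, so by (14) it is at least $c_3(n+1)^{-3-\delta}$. The left side is $O(2^{-\delta n})$ by (15). Thus (9) holds for all large $j,k$, and Lemma 4.2 completes the proof. $\square$

### 4.3 The classification

**Theorem 4.1.** *Let $\mathcal R$ be the set (1).*

1. *If $(p,q)\in\mathcal R$, then for every $\theta\in\mathcal F$ and every problem satisfying (A1) and (A2), every run of Algorithm 1 is dual convergent. Its multipliers are bounded, and all their limit points solve (D).*
2. *If $(p,q)\notin\mathcal R$, then for any $c>0$ and any constant penalty parameter $r>0$, there is a smooth $\theta\in\mathcal F$ for which the method jams.*

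**Proof.** Part 1 follows from Proposition 4.2(1)–(3), Example 2.1, Proposition 4.3 and (7).

For part 2 with $c=r=1$, the complement of $\mathcal R$ is covered as follows.

| Exponents | Counterexample |
|---|---|
| $q\in\{0,1\}$, $0<p<1$ | Proposition 4.4 with $\beta=1$ |
| $q\le0$, $1\le p+q<2$ | Proposition 4.5 |
| $q>1$, or $q<0$ and $p+q<1$ | Proposition 4.6 |
| $0<q<1$ | Proposition 4.7 |

For general $c$ and $r$, replace $\psi(s)$ by $\psi(s/c)/r$. This leaves the right side of the first equation in (3) unchanged. $\square$

**Theorem 4.2.** *Let $\theta$ have power type $\beta\le1$, and put $\alpha=p-q(1-\beta)$.*

1. *If $\alpha\le0$ or $\alpha\ge\beta$, every run on every problem satisfying (A1) and (A2) is dual convergent.*
2. *If $0<\alpha<\beta$, the method jams for any $c>0$ and any constant $r>0$. However, under (A1) and (A2), every run with a bounded primal sequence is dual convergent.*

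**Proof.** Part 1 is Proposition 4.2(3) and (4). The jamming in part 2 is Proposition 4.4, whose proof is unaffected when $c$ and $r$ multiply $G$ by a positive constant.

Suppose now that $0<\alpha<\beta$ and that $x^k$ is bounded. Then $a^k$ is bounded, so

$$|\psi_\beta(\mu_i^{k+1}/\mu_i^k)|\le C(\mu_i^k)^{1-\alpha}.$$

Since $\alpha<1$, the ratio is uniformly close to one when $\mu_i^k$ is small. Lemma 3.1 handles the other indices. Hence all the ratios tend to one, and Proposition 4.2(3) applies. $\square$

**Remark 1.** Proposition 4.4 of [5] asserts that all dual limit points are optimal whenever $p+q\ge2$. By Theorem 4.1, this fails for a suitable penalty whenever $q>0$ and $q\ne1$. By Theorem 4.2, it already fails for the exponential penalty at $(p,q)=(1/2,2)$. The gap is in Proposition 4.3 of [5]. The bound on $\psi'$ is available only away from zero, but it is used near $c\mu_i^q$, which tends to zero with $\mu_i$ when $q>0$.

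**Remark 2.** Averaging the primal iterates does not repair these counterexamples. The constraints are linear, and the first $N$ of them have sum at least one at every iterate. Hence every convex combination of the iterates violates some constraint by at least $1/N$.

## References

[1] A. Auslender, M. Teboulle and S. Ben-Tiba. Interior proximal and multiplier methods based on second order homogeneous kernels. *Mathematics of Operations Research*, 24:645–668, 1999.

[2] A. Ben-Tal and M. Zibulevsky. Penalty/barrier multiplier methods for convex programming problems. *SIAM Journal on Optimization*, 7:347–366, 1997.

[3] J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, 195:553–603, 2022.

[4] R. Castillo, C. C. Gonzaga, E. W. Karas and L. C. Matioli. A unified approach to multiplier and proximal methods. Technical report, Federal University of Paraná, 2014 (as cited in [5]).

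[5] R. Castillo, L. C. Matioli and C. Quintana. A multiplier method with a class of penalty functions for convex programming. Optimization Online, January 2016.

[6] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM Journal on Optimization*, 3:538–543, 1993.

[7] H. Chen, J. Fan and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

[8] A. Iusem, B. Svaiter and M. Teboulle. Entropy-like proximal methods in convex programming. *Mathematics of Operations Research*, 19:790–814, 1994.

[9] K. C. Kiwiel. Proximal minimization methods with generalized Bregman functions. *SIAM Journal on Control and Optimization*, 35:1142–1168, 1997.

[10] E. Laude. All roads lead to Rome: Path-following augmented Lagrangian methods via Bregman proximal regularization. arXiv:2602.15710, 2026.

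[11] W. F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM Journal on Optimization*, 7:34–46, 1997.

[12] R. Polyak and M. Teboulle. Nonlinear rescaling and proximal-like methods in convex optimization. *Mathematical Programming*, 76:265–284, 1997.

[13] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[14] P. J. S. Silva, J. Eckstein and C. Humes Jr. Rescaling and stepsize selection in proximal methods using separable generalized distances. *SIAM Journal on Optimization*, 12:238–261, 2001.

[15] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

[16] M. J. Todd. A Dantzig–Wolfe-like variant of Karmarkar's interior-point linear programming algorithm. *Operations Research*, 38:1006–1018, 1990.

[17] P. Tseng and D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming*, 60:1–19, 1993.
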